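# Online Anticipatory Algorithms Are Constant-Competitive on I.I.D. Assignment and Matroid Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The online anticipatory algorithm, also called hindsight optimization, takes at each stage the decision with the best expected offline value. Its usual analyses are additive and are informative only when the anticipatory gap is small. This paper proves multiplicative guarantees that need no such assumption. With i.i.d. requests and exact expectations, the unmodified algorithm earns at least 1/9 of the expected value of the clairvoyant on every weighted assignment problem, and at least 1/11 on every accept/reject problem with a matroid constraint. These constants do not depend on the horizon, the capacities, or the distribution. For bounded rewards, sampling adds an error that vanishes as the number of scenarios grows. For Poisson arrivals with finitely many types and time-varying rates, the guarantees degrade only polynomially with the drift of the request mix. In contrast, the ratio can be arbitrarily small for independent requests with different distributions, for i.i.d. knapsack requests of two sizes, and for i.i.d. requests under a non-matroid constraint that admits at most two of them.

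## 1 Introduction

Anticipatory algorithms turn an offline solver into an online policy. To make a decision, they

1. draw scenarios for the requests to come;
2. solve each scenario once per available decision;
3. keep the decision with the best average.

The method goes back to [Chang *et al.*, 2000] and has been very effective on reservation systems [Van Hentenryck *et al.*, 2006]. It has one evident weakness. It evaluates the future as if a clairvoyant were about to take over, so it may keep refusing good requests in order to protect opportunities that it will be unable to exploit.

[Mercier and Van Hentenryck, 2007] showed that, up to a sampling error, the loss of the algorithm is the sum of the *anticipatory gaps* of the states it visits. They asked which combinatorial and statistical features of a problem make these gaps small or large. Later work obtained additive regret bounds for this algorithm and its relatives, under assumptions such as finitely many request types or regular densities [Vera and Banerjee, 2021; Besbes *et al.*, 2025; Zhang, 2026]. Such bounds are meant for large capacities. When there are many scarce resources and widely different rewards, every online policy may lose a constant fraction of the clairvoyant's value. The question is then whether the anticipatory algorithm keeps any fraction at all.

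This paper answers the question for two basic classes. In an *assignment problem*, each request has a value for each of several items, such as rooms, seats, or vehicles. It must be given one item or be refused on arrival. In a *matroid problem*, each request is accepted or refused on arrival, and the accepted requests must be independent in a matroid. Examples are nested booking limits, and advance bookings of unit jobs with time windows whose schedule is fixed later.

We prove that, for i.i.d. requests and exact expectations, the anticipatory algorithm earns at least 1/9 of the clairvoyant's value on the first class and 1/11 on the second. To our knowledge, no distribution-free constant was known for this algorithm on either class. The result depends on both the combinatorial and the statistical assumptions: we give small departures from each under which the ratio tends to zero.

Algorithms designed for these classes have better constants. The ratio $1-1/e$ is achievable on both [Ehsani *et al.*, 2018], and much sharper bounds are now known for matching [Dütting *et al.*, 2026]. No policy exceeds 0.703 on weighted assignment [Huang *et al.*, 2022]. We do not improve these ratios. Our subject is the generic algorithm, to which their proofs do not apply. The pricing arguments of [Kleinberg and Weinberg, 2012] and [Ehsani *et al.*, 2018], for instance, rely on charging a *discounted* expected opportunity cost. The anticipatory algorithm charges the full cost, and its loss at one stage can be arbitrarily larger than its gain. Our proof shows that such a stage always comes with a much larger drop in the offline value at half the remaining horizon, and that these drops telescope.

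Section 2 presents the model. Section 3 reduces the guarantee to an inequality about a single configuration, and Section 4 proves this inequality for both classes. Section 5 treats time-varying arrivals. Section 6 gives the negative results, and Section 7 concludes.

## 2 Model and Algorithm

There are $T$ stages. At stage $t$, the system is in a *configuration* $S_t$, a request $\xi_t$ is revealed, and one of finitely many feasible decisions $x_t$ is taken. Decision $x$ earns $v(\xi_t,x)\ge0$ and leads to the configuration $S_t-x$. Rejection is always feasible, earns nothing, and leaves the configuration unchanged. The utility is $f=\sum_t v(\xi_t,x_t)$.

Until Section 5, the requests are i.i.d. and the largest reward of a request has finite expectation. We consider two classes.

- **Assignment.** A configuration is a finite set $S$ of items, and a request is an arbitrary vector of values $\xi(i)\ge0$. Giving item $i$ to $\xi$ earns $\xi(i)$ and removes $i$ from $S$. Capacities are modeled by copies of an item.
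- **Matroid.** A configuration is a finite matroid, and a request is a pair $(e,v)$ of an element and a value. The request can be accepted if $e$ is not a loop. This earns $v$ and contracts $e$, which is a loop from then on.

For a finite family $R$ of requests, the *offline value* $\mathcal O(S,R)$ is the largest utility obtainable from $R$ in configuration $S$. It is nondecreasing in $R$, it vanishes for $R=\emptyset$, and it satisfies

$$\mathcal O(S,R+\xi)=\max_x\,\big[v(\xi,x)+\mathcal O(S-x,R)\big].$$

The *opportunity cost* of $x$ is

$$P(S,x,R)=\mathcal O(S,R)-\mathcal O(S-x,R)\ \ge 0 .$$

Let $R_n$ denote $n$ independent requests, and put

$$\phi_n(S)=\mathbb E\,\mathcal O(S,R_n),\qquad p_n(S,x)=\mathbb E\,P(S,x,R_n).$$

We call $p_n(S,x)$ the *price* of $x$. The expected value of the clairvoyant is $EVC=\phi_T(S_1)$.

In this notation, the algorithm analyzed in [Mercier and Van Hentenryck, 2007] is as follows.

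**Function** `MakeDecision`$(S_t,\xi_t)$

1. Draw independent scenarios $R^1,\dots,R^m$ of $T-t$ requests each.
2. Return a feasible $x$ maximizing $v(\xi_t,x)+\frac1m\sum_{j}\mathcal O(S_t-x,R^j)$.

The *exact* algorithm replaces the average by its expectation. It therefore maximizes $v(\xi_t,x)-p_{T-t}(S_t,x)$. All results hold for any tie-breaking rule.

## 3 Analysis of the Anticipatory Algorithm

### 3.1 Surplus and Marginal Value

The analysis compares what one request is worth to the algorithm with what it is worth to the clairvoyant.

**Definition 1** *Let $\xi$ be a request independent of $R_n$. The* surplus *and the* marginal value *of $S$ at horizon $n$ are*

$$u_n(S)=\mathbb E\max_x\big[v(\xi,x)-p_n(S,x)\big],$$

$$\delta_n(S)=\mathbb E\max_x\big[v(\xi,x)-P(S,x,R_n)\big]=\phi_{n+1}(S)-\phi_n(S).$$

Both are nonnegative, and $\delta_n-u_n$ is the anticipatory gap averaged over the current request. The *choice error* $\Delta_c(t)$ is the amount by which $x_t$ falls short of maximizing $v(\xi_t,x)-p_{T-t}(S_t,x)$. The first lemma is the loss decomposition of [Mercier and Van Hentenryck, 2007], written in terms of prices.

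**Lemma 1** *Along every sequence of feasible decisions,*

$$EVC=\sum_{t=1}^T\big[\delta_{T-t}(S_t)+p_{T-t}(S_t,x_t)\big].$$

*If the decisions are non-anticipative, then*

$$\mathbb E f=\sum_{t=1}^T\mathbb E\big[u_{T-t}(S_t)+p_{T-t}(S_t,x_t)-\Delta_c(t)\big].$$

**Proof.** The $t$-th term of the first sum equals $\phi_{T-t+1}(S_t)-\phi_{T-t}(S_{t+1})$, and $\phi_0=0$. The second identity follows from the definition of $\Delta_c(t)$, because $\xi_t$ is independent of $S_t$. $\square$

A bound $\delta_n\le a\,u_n$ would now give the ratio $1/a$, but no constant $a$ works, even with one item. Fix $n\ge1$ and let $c=2^{1-n}/n$. Let a request have value $1$ with probability $1/2$, value $c/\varepsilon$ with probability $\varepsilon$, and value $0$ otherwise. As $\varepsilon\to0$, the price tends to $1-2^{-n}+nc>1$, so only the rare request is accepted. Both $u_n$ and the expected reward of the stage tend to $c$, whereas $\delta_n$ tends to $(1+n/4)\,c$.

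### 3.2 Charging to a Shorter Horizon

In this example, the marginal value at horizon $n/2$ is exponentially larger than $\delta_n$. Marginal values at half the horizon have a bounded sum, whatever the algorithm does.

**Lemma 2** *Along every sequence of feasible decisions,*

$$\sum_{t=1}^T\delta_{\lfloor (T-t)/2\rfloor}(S_t)\le 2\,EVC .$$

**Proof.** Fix $r\in\{0,1\}$ and consider the stages with $T-t=2h+r$, for $h=0,\dots,H$. Let $S^h$ be the configuration at such a stage. Since $S^{h-1}$ occurs after $S^h$ and opportunity costs are nonnegative, $\phi_h(S^h)\ge\phi_h(S^{h-1})$. Hence, for $h\ge1$,

$$\delta_h(S^h)\le\phi_{h+1}(S^h)-\phi_h(S^{h-1}).$$

Also $\delta_0(S^0)=\phi_1(S^0)$. The sum over $h$ is thus at most $\phi_{H+1}(S^H)\le\phi_T(S_1)$. Adding the two values of $r$ gives the claim. $\square$

### 3.3 Performance of the Algorithm

**Definition 2** *Let $a\ge1$ and $0\le b<1/2$. A problem satisfies the* halving inequality *with constants $(a,b)$ if, for all $S$ and all $n\ge 0$,*

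$$\delta_n(S)\le a\,u_n(S)+b\,\delta_{\lfloor n/2\rfloor}(S).$$

**Theorem 1** *Under the halving inequality, the exact algorithm satisfies*

$$\mathbb E f\ge\frac{1-2b}{a}\,EVC .$$

*Suppose in addition that opportunity costs are at most $v_{\max}$ and that each stage has at most $d$ feasible decisions. Then the algorithm with $m$ scenarios satisfies the same bound up to an additive error $T\,v_{\max}\sqrt{\ln d/(2m)}$.*

**Proof.** By Lemmas 1 and 2, along every sequence of decisions,

$$EVC\le a\sum_t u_{T-t}(S_t)+2b\,EVC+\sum_t p_{T-t}(S_t,x_t).$$

Prices are nonnegative and $a\ge1$, so the second part of Lemma 1 gives

$$\mathbb E f\ge\frac{1-2b}{a}\,EVC-\sum_t\mathbb E\,\Delta_c(t).$$

The exact algorithm has no choice error. With $m$ scenarios, condition on $S_t$ and $\xi_t$. Let $p_x$ be the price of $x$, let $\hat p_x$ be its sample average, and let $x^\star$ be a decision of the exact algorithm. Since $x_t$ maximizes $v(\xi_t,x)-\hat p_x$,

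$$\Delta_c(t)\le(\hat p_{x^\star}-p_{x^\star})+\max_x\,(p_x-\hat p_x).$$

The first term has mean zero. By Hoeffding's lemma, each $p_x-\hat p_x$ is sub-Gaussian with variance proxy $v_{\max}^2/(4m)$. The second term therefore has mean at most $v_{\max}\sqrt{\ln d/(2m)}$. $\square$

## 4 Bounding the Anticipatory Gap

This section proves the halving inequality. We fix $S$ and $n$, omit $S$ from the notation, and write $h=\lfloor n/2\rfloor$.

### 4.1 Assignment Problems

The difficulty is that the clairvoyant selects an item after seeing the scenario. Every item may be expensive on average while, in each scenario, some item is cheap.

For $i\in S$ and $k\ge1$, let $P_i^k(R)$ be the increase in the offline value when the number of copies of $i$ goes from $k-1$ to $k$, the other items being unchanged. Thus $P_i^1$ is the opportunity cost of $i$, and its price is $p_i=\mathbb E P_i^1(R_n)$. We use three classical facts. The first two are from [Shapley, 1962] and the third is from [Leonard, 1983].

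**Lemma 3** *In every assignment problem:*

1. *$\mathcal O(R+\xi)-\mathcal O(R)$ is nonincreasing in $R$;*
2. *$P_i^k(R)$ is nonincreasing in $k$ and nondecreasing in $R$;*
3. *if an optimal assignment of $R$ gives item $i$ to request $\xi$, then $\mathcal O(R)-\mathcal O(R-\xi)=\xi(i)-P_i^2(R)$.*

By the first fact, $\delta_l$ is nonincreasing in $l$. In an optimal assignment, an unassigned request has $\mathcal O(R)=\mathcal O(R-\xi)$, and an unassigned item has $P_i^1=P_i^2=0$. Summing the third fact over the assigned pairs and taking expectations therefore gives

$$\sum_i\mathbb E P_i^2(R_l)=\phi_l-l\,\delta_{l-1}\qquad(l\ge1).\tag{1}$$

Assume for now that requests have a density. Fix an item $i$ and a fee $z>0$. In the *relaxed problem*, item $i$ is available in unlimited supply at fee $z$. Each request is either assigned to an item of $S-i$, or *buys* a copy of $i$ and earns $\xi(i)-z$, or is rejected.

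Almost surely, the relaxed problem has a unique optimal solution for $R$ and for each of its subfamilies. Let $K(R)$ be the number of buyers in this solution. It is the unique $k\ge0$ maximizing $\sum_{l\le k}(P_i^l(R)-z)$, so, by Lemma 3(2),

$$K(R)\ge k\iff P_i^k(R)>z.\tag{2}$$

In particular, $K$ is nondecreasing in $R$. Define

$$q_k(i,z)=\mathbb P\big(K(R_{n+k})=k\big).$$

The next lemma says that a single buyer cannot be much more likely than both no buyer and two buyers. It was suggested by the Poisson–exponential identity of [Dütting *et al.*, 2026], which we do not use. Its proof conditions on the requests that determine the solution, as in [Clarkson and Shor, 1989].

**Lemma 4** *For all $i$ and $z$,*

$$q_1^2\le\frac{2(n+1)}{n+2}\,q_0\,q_2 .$$

**Proof.** Call the *core* of $R$ the set of requests that the optimal relaxed solution assigns to $S-i$. A request outside the core buys exactly when $\xi(i)>z$.

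Let $g(R)$ be the offline value of the assignment problem on $S-i$ in which $\xi$ has value $\big(\xi(i')-(\xi(i)-z)^+\big)^+$ for item $i'$. The relaxed problem has value $g(R)+\sum_{\xi\in R}(\xi(i)-z)^+$. We claim that, almost surely, $B\subseteq R$ is the core of $R$ if and only if

- $B$ is its own core, and
- $g(B+\xi)=g(B)$ for every $\xi\in R\setminus B$.

If $B$ is the core of $R$, then $g(R)=g(B)$ and the solution restricted to $B$ is optimal for $B$. This gives both conditions. Conversely, the second condition and Lemma 3(1) give $g(R)=g(B)$. The optimal solution for $B$ then extends to an optimal solution for $R$ in which all other requests buy or are rejected. By uniqueness and the first condition, the core of $R$ is $B$.

Let $\alpha(B)$ be the probability that a new request satisfies $g(B+\xi)=g(B)$ and $\xi(i)>z$. Let $\beta(B)$ be the probability that it satisfies $g(B+\xi)=g(B)$ and $\xi(i)\le z$. Given $B$, the second condition of the claim constrains each remaining request separately. We sum over the positions of $l$ core requests, $k$ buyers, and $n-l$ rejected requests, and obtain

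$$q_k=\binom{n+k}{k}\sum_{l=0}^n\binom nl\,\mathbb E\Big[\mathbf 1\{R_l\text{ is its own core}\}\,\beta(R_l)^{n-l}\,\alpha(R_l)^k\Big].$$

Hence $q_k=\binom{n+k}{k}\int\alpha^k\,d\nu$ for a nonnegative measure $\nu$ that does not depend on $k$. The lemma is now the Cauchy–Schwarz inequality $(\int\alpha\,d\nu)^2\le\int d\nu\int\alpha^2d\nu$. $\square$

**Lemma 5** *Every assignment problem with i.i.d. requests satisfies*

$$\delta_n\le 2u_n+\sqrt{\tfrac83\,u_n\,\delta_h}\,.$$

**Proof.** Add independent uniform variables on $[0,\eta]$ to all values. This changes each offline value by at most $|S|\eta$, so both sides converge as $\eta\to0$. We may therefore assume a density. Put

$$Q_k=\sum_i\int_0^{p_i}q_k(i,z)\,dz .$$

*Step 1: $(n+1)\delta_n\le(n+1)u_n+Q_0+Q_1$.* Let $R=R_{n+1}$. By symmetry and Lemma 3(3),

$$(n+1)\delta_n=\mathbb E\sum_{\xi\in R}\big[\mathcal O(R)-\mathcal O(R-\xi)\big]=\mathbb E\sum_{(\xi,i)}\big[\xi(i)-P_i^2(R)\big],$$

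where the last sum ranges over the pairs of the optimal assignment. Each of its terms is at most $(\xi(i)-p_i)^++(p_i-P_i^2(R))^+$.

Each request occurs at most once, so the first parts contribute at most $(n+1)u_n$. Each item occurs at most once, so, by (2), the second parts contribute at most

$$\sum_i\int_0^{p_i}\mathbb P\big(K(R_{n+1})\le1\big)\,dz .$$

Since $K$ is nondecreasing, $\mathbb P(K(R_{n+1})=0)\le q_0$. The last expression is thus at most $Q_0+Q_1$.

*Step 2: $Q_0\le n\,u_n$.* By (2), and because $p_i$ is the mean of $P_i^1(R_n)$,

$$Q_0=\sum_i\mathbb E\big(p_i-P_i^1(R_n)\big)^+=\sum_i\mathbb E\big(P_i^1(R_n)-p_i\big)^+ .$$

If $P_i^1(R_n)>0$, the optimal assignment gives $i$ to some request $\xi$. Deleting this pair shows that $P_i^1(R_n)\le\xi(i)$. Distinct items go to distinct requests, so the right-hand side is at most $n\,u_n$.

*Step 3: $Q_2\le\frac43(n+2)\delta_h$.* Let $R'$ consist of the first $h+1$ requests of $R=R_{n+2}$. Given $K(R)=2$, the positions of the two buyers form a uniformly random pair. Both lie in $R'$ with probability

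$$\frac{(h+1)h}{(n+2)(n+1)}\le\frac14 .$$

Otherwise, delete a buyer that is not in $R'$. The rest of the solution remains optimal and has one buyer. Further deletions cannot increase $K$, so $K(R')\le1$. Since $K(R')\le K(R)$ always holds,

$$\tfrac34\,q_2(i,z)\le\mathbb P\big(K(R)\ge2\big)-\mathbb P\big(K(R')\ge2\big).$$

Integrate over all $z>0$ and sum over $i$. By (2) and (1),

$$\begin{aligned}\tfrac34\,Q_2&\le\big[\phi_{n+2}-(n+2)\delta_{n+1}\big]-\big[\phi_{h+1}-(h+1)\delta_h\big]\\&\le(n+1-h)\,\delta_h+(h+1)\,\delta_h=(n+2)\,\delta_h .\end{aligned}$$

*Conclusion.* By Lemma 4, the Cauchy–Schwarz inequality, and Steps 2 and 3,

$$Q_1^2\le\frac{2(n+1)}{n+2}\,Q_0Q_2\le\tfrac83\,(n+1)^2\,u_n\delta_h .$$

Substitute this bound and Step 2 into Step 1, and divide by $n+1$. $\square$

### 4.2 Matroid Problems

Let $r$ be the rank function of the current matroid. Let $R_{>z}$ be the set of elements requested in $R$ with a value greater than $z$. The greedy algorithm gives

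$$\mathcal O(R)=\int_0^\infty r(R_{>z})\,dz .$$

Contracting a non-loop $e$ lowers $r(R_{>z})$ by one if $R_{>z}$ spans $e$, and leaves it unchanged otherwise. The opportunity cost $P_e(R)$ of $e$ therefore satisfies, for $z\ge0$,

$$P_e(R)>z\iff R_{>z}\text{ spans }e.\tag{3}$$

In particular, $P_e$ is nondecreasing in $R$. Let $p_e=\mathbb EP_e(R_n)$.

**Lemma 6** *Every matroid problem with i.i.d. requests satisfies*

$$\delta_n\le u_n+(2u_n)^{1/3}\,\delta_h^{2/3}.$$

**Proof.** We have $\delta_0=u_0$, so let $n\ge1$. For a fixed request $(e,v)$, define

$$A_l=\mathbb E\big(v-P_e(R_l)\big)^+,\qquad C=\mathbb E\big(P_e(R_n)-v\big)^+,\qquad y=\mathbb P\big(P_e(R_n)<v\big).$$

If $e$ is a loop, set all of them to zero. Averaging over the request gives $\mathbb EA_l=\delta_l$. For a non-loop, $A_n-C=v-p_e$, so

$$\delta_n-u_n=\mathbb E\min(A_n,C).$$

*Step 1: $A_n\le\sqrt y\,A_h$.* The family $R_n$ contains two disjoint blocks of $h$ requests. If $P_e(R_n)\le z$, the same holds for both blocks. For $z<v$, it follows that

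$$\mathbb P\big(P_e(R_n)\le z\big)\le\min\Big(y,\ \mathbb P\big(P_e(R_h)\le z\big)^2\Big)\le\sqrt y\ \mathbb P\big(P_e(R_h)\le z\big).$$

Integrate over $z\in[0,v)$.

*Step 2: $\phi_{2n}-\phi_n\le2n\,u_n$.* By (3), at most $r(R_{>z})$ elements of an independent set $I$ have $P_e(R)>z$. Integrating over $z$ and taking expectations gives $\sum_{e\in I}p_e\le\phi_n$, an inequality also used by [Kleinberg and Weinberg, 2012]. Apply it to the optimal solution for $R_{2n}$, and bound each value $v$ in that solution by $p_e+(v-p_e)^+$. This gives $\phi_{2n}\le\phi_n+2n\,u_n$.

*Step 3: $\mathbb E[yC]\le2u_n$.* Let $R$ and $R'$ be independent copies of $R_n$, and let $B$ be the greedy solution for $R'$. By (3), a request $\xi=(e,v)$ of $R'$ belongs to $B$ whenever $e$ is not a loop and $P_e(R'-\xi)<v$. Given $\xi$, this has probability at least $y$. Hence

$$n\,\mathbb E[yC]\le\mathbb E\sum_{(e,v)\in B}\big(P_e(R)-v\big)^+=\mathbb E\int_0^\infty|B_z|\,dz,$$

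where $B_z=\{(e,v)\in B: v\le z<P_e(R)\}$.

The solution $B$ has exactly $r(R'_{>z})$ requests of value greater than $z$. Together with $B_z$, they form an independent set spanned by $(R\cup R')_{>z}$. Therefore

$$|B_z|\le r\big((R\cup R')_{>z}\big)-r(R'_{>z}).$$

Integrating gives $n\,\mathbb E[yC]\le\phi_{2n}-\phi_n$, and Step 2 applies.

*Conclusion.* By Step 1,

$$\min(A_n,C)\le C^{1/3}A_n^{2/3}\le(yC)^{1/3}A_h^{2/3}.$$

Take expectations, and apply Hölder's inequality and Step 3. $\square$

### 4.3 The Competitive Ratios

**Theorem 2** *With i.i.d. requests, the exact anticipatory algorithm satisfies*

$$\mathbb Ef\ge\tfrac19\,EVC\quad\text{on every assignment problem,}$$

$$\mathbb Ef\ge\tfrac1{11}\,EVC\quad\text{on every matroid problem.}$$

*If rewards are at most $v_{\max}$, the algorithm with $m$ scenarios satisfies the same bounds up to an additive error $T\,v_{\max}\sqrt{\ln d/(2m)}$. Here $d=|S_1|+1$ for assignment and $d=2$ for matroids.*

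**Proof.** By the inequality of arithmetic and geometric means,

$$\sqrt{\tfrac83\,u\delta}\le4u+\tfrac16\delta,\qquad(2u)^{1/3}\delta^{2/3}=(8u)^{1/3}\big(\tfrac12\delta\big)^{2/3}\le\tfrac83u+\tfrac13\delta.\tag{4}$$

Lemmas 5 and 6 thus give the halving inequality with constants $(6,\frac16)$ and $(\frac{11}3,\frac13)$ respectively. In both classes, a decision displaces at most one request from an offline solution, so opportunity costs are at most $v_{\max}$. Theorem 1 concludes. $\square$

## 5 Time-Varying Arrivals

The guarantees do not require exact stationarity. Suppose that there are finitely many request types. Type $j$ arrives on $[0,1]$ as a Poisson process with a positive continuous rate $\lambda_j(t)$, independently of the other types. Its expected remaining demand is $\Lambda_j(t)=\int_t^1\lambda_j$. The exact algorithm computes its prices from the arrivals after the current time.

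**Definition 3** *The arrivals have* drift *at most $\rho$ if, for all types $j,j'$ and all $t<1$,*

$$\frac{\lambda_j(t)}{\Lambda_j(t)}\le\rho\,\frac{\lambda_{j'}(t)}{\Lambda_{j'}(t)} .$$

A constant mix of types has drift 1, however the total rate varies.

**Theorem 3** *For Poisson arrivals with drift at most $\rho$, the exact algorithm earns at least $EVC/(3\rho+6\rho^2)$ on every assignment problem, and at least $EVC/(3\rho+8\rho^3)$ on every matroid problem.*

**Proof.** Let $\phi(S,\Lambda)$ and $p(S,x,\Lambda)$ be the expected offline value and the price when the type counts are independent Poisson variables with means $\Lambda$. The derivative $\partial_j\phi(S,\Lambda)$ is the expected gain from one more request of type $j$. For a nonnegative vector $w$, put

$$\delta(S,\Lambda;w)=\sum_jw_j\,\partial_j\phi(S,\Lambda),\qquad u(S,\Lambda;w)=\sum_jw_j\max_x\big[v(j,x)-p(S,x,\Lambda)\big].$$

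Write Lemma 5 or Lemma 6 as $\delta_n\le F(u_n,\delta_h)$. In both cases $F$ is nondecreasing and homogeneous of degree one. Apply the lemma to requests that have type $j$ with probability $\Lambda_j/n$ and are worthless otherwise. Multiply by $n$ and let $n\to\infty$. The type counts converge in total variation to Poisson variables, and offline values are bounded, so

$$\delta(S,\Lambda;\Lambda)\le F\big(u(S,\Lambda;\Lambda),\ \delta(S,\Lambda/2;\Lambda)\big).$$

At each time $t<1$ there is a $c>0$ with $c\Lambda\le\lambda\le\rho c\Lambda$. All summands in $\delta$ and $u$ are nonnegative, so

$$\delta(S,\Lambda;\lambda)\le\rho\,F\big(u(S,\Lambda;\lambda),\ \delta(S,\Lambda/2;\lambda)\big)\le a\,u(S,\Lambda;\lambda)+b\,\delta(S,\Lambda/2;\lambda).$$

The last step is (4), applied with $\rho^2u$ or $\rho^3u$ in place of $u$. It gives $(a,b)=(2\rho+4\rho^2,\frac16)$ for assignment and $(a,b)=(\rho+\frac83\rho^3,\frac13)$ for matroids.

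Let $\Pi$ be the sum of the prices of the decisions taken. The process $\phi(S_t,\Lambda(t))$ goes from $EVC$ to $0$. It falls at rate $\delta(S_t,\Lambda;\lambda)$ between decisions, and by the price at each decision. Likewise, $\phi(S_t,\Lambda(t)/2)$ starts at no more than $EVC$, falls at rate $\frac12\delta(S_t,\Lambda/2;\lambda)$, and never jumps up. Hence

$$EVC=\Pi+\int_0^1\delta(S_t,\Lambda;\lambda)\,dt\le\Pi+a\int_0^1u(S_t,\Lambda;\lambda)\,dt+2b\,EVC .$$

The expected utility of the algorithm is $\mathbb E\big[\Pi+\int_0^1u(S_t,\Lambda;\lambda)\,dt\big]$, which is therefore at least $\frac{1-2b}{a}EVC$. $\square$

## 6 Where the Guarantee Fails

The proofs use two features: the current request resembles the future ones, and requests compete with each other as substitutes. Without either feature, the algorithm can be arbitrarily worse than a simple non-anticipative policy.

**Theorem 4** *In expectation, the exact algorithm can perform as follows.*

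1. *With one item and $T\ge2$ independent requests that are not identically distributed, it can earn $1$ while another policy earns $(T-1)/2$.*
2. *With one knapsack and $T\ge2$ i.i.d. requests of two types, it can earn at most $3\sqrt T+2$ while another policy earns at least $T-1$.*
3. *For every $\varepsilon>0$, with i.i.d. requests and a downward-closed constraint whose feasible sets have at most two elements, it can earn at most $\varepsilon$ while another policy earns at least $1$.*

**Proof.** (1) Let $v_t=(T-t)/2$. Request $t<T$ has value $v_t$. The last request has value $T$ with probability $1/T$, and $0$ otherwise. At stage $t<T$, the price is

$$1+(1-1/T)\,v_{t+1}>\tfrac12+v_{t+1}=v_t .$$

The algorithm therefore waits for the last request and earns $1$. Accepting the first request earns $(T-1)/2$.

(2) The capacity is $T$. With probability $T^{-2}$, a request is large, with size $T$ and value $T^{3/2}+T$. Otherwise it is small, with size and value $1$. Accepting exactly the small requests earns at least $T-1$.

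Suppose that the knapsack is empty, a small request arrives, and $n$ requests remain. Rejection is worse than acceptance by $1$ in scenarios with no large request. It is better by at least $T^{3/2}$ in the other scenarios, which have probability at least $n/(2T^2)$. The algorithm thus rejects whenever $n>2\sqrt T$. It earns at most $2\sqrt T+1$ from small requests, and at most $\sqrt T+1$ in expectation from large ones.

(3) A vehicle makes one round trip to one of $L\ge3$ destinations. It can accept one outbound request and one return request, which must have the same destination. For destination $k$, each of the two types has value $v_k=(7/8)^k$ and probability $\mu_k=L^{k-L-1}$. With the remaining probability, no request arrives. Let $T=L^L$. Serving only destination $1$ earns at least $2v_1(1-1/e)>1$.

Suppose that the vehicle is uncommitted, a request for $k<L$ arrives, and $n$ stages remain. Put $r_k=(1-\mu_k)^n$. Acceptance has expected offline value $2v_k-r_kv_k$.

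Say that a destination is *incomplete* if one of its two types is absent from the scenario. Destination $k$ is incomplete with probability at most $2r_k$. Destinations $k$ and $k+1$ are both incomplete with probability at most $4(1-\mu_k-\mu_{k+1})^n\le4r_kr_{k+1}$. Rejection therefore has expected offline value at least

$$2v_k-2(v_k-v_{k+1})\cdot2r_k-2v_{k+1}\cdot4r_kr_{k+1}\ \ge\ 2v_k-r_kv_k\big(\tfrac12+8r_{k+1}\big).$$

If $n\mu_{k+1}\ge3$, then $8r_{k+1}\le8e^{-3}<\frac12$ and the algorithm rejects. It can thus commit to $k$ only during the last $3/\mu_{k+1}$ stages, and it does so with probability at most $6\mu_k/\mu_{k+1}=6/L$. Its expected utility is at most

$$\frac6L\sum_{k<L}2v_k+2v_L\le\frac{84}{L}+2\Big(\frac78\Big)^L,$$

which is below $\varepsilon$ for large $L$. $\square$

Part 2 is an instance of the multiknapsack reservation model. The good empirical behavior of the algorithm on that model therefore cannot follow from i.i.d. arrivals alone.

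## 7 Conclusion and Research Perspectives

This paper showed that the anticipatory algorithm has a worst-case guarantee even when its anticipatory gap is not small. On i.i.d. assignment and matroid problems, the exact algorithm keeps a constant fraction of the clairvoyant's value. The guarantee is stable under sampling with bounded rewards, and under Poisson arrivals of bounded drift. It can fail completely for general independent arrivals, or when requests are not substitutes.

Three questions remain. First, the constants 1/9 and 1/11 are probably far from tight, and the exact ratios are unknown. Second, the two classes have a common generalization in which each request chooses among several elements of a matroid. We do not know whether the halving inequality holds there, or for gross-substitutes valuations. Third, the knapsack example uses sizes that differ by a factor of $T$, which leaves open multiknapsack problems with a bounded size ratio. By Theorem 1, a halving inequality would suffice in each of these last cases.

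## References

[Besbes *et al.*, 2025] O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Operations Research*, 2025.

[Chang *et al.*, 2000] H. Chang, R. Givan, and E. Chong. On-line scheduling via sampling. In *AIPS'00*, pages 62–71, 2000.

[Clarkson and Shor, 1989] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[Dütting *et al.*, 2026] P. Dütting, M. Feldman, and M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.

[Ehsani *et al.*, 2018] S. Ehsani, M. Hajiaghayi, T. Kesselheim, and S. Singla. Prophet secretary for combinatorial auctions and matroids. In *SODA'18*, 2018.

[Huang *et al.*, 2022] Z. Huang, X. Shu, and S. Yan. The power of multiple choices in online stochastic matching. In *STOC'22*, 2022.

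[Kleinberg and Weinberg, 2012] R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. In *STOC'12*, 2012.

[Leonard, 1983] H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3):461–479, 1983.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI'07*, 2007.

[Shapley, 1962] L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9(1):45–48, 1962.

[Van Hentenryck *et al.*, 2006] P. Van Hentenryck, R. Bent, and Y. Vergados. Online stochastic reservation systems. In *CPAIOR'06*, 2006.

[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3):1368–1391, 2021.

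[Zhang, 2026] J. Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.
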